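# Isotropic Regularization Forces Planning Regret in Nonlinear JEPA World Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** JEPA world models choose actions by Euclidean distance in a representation trained with a prediction loss and the Gaussian regularizer SIGReg. Kang et al. (2026) proved that this causes positive planning regret for square linear encoders in a constructed control family. We prove the separation for nonlinear encoders of any width at least the state dimension, in every controllable stationary linear Gaussian system with invertible dynamics. For a planner that samples its candidates, the encoder and predictor may be arbitrary measurable maps. For an exact planner, a common modulus of continuity suffices in fully actuated systems, and this condition cannot be dropped. Learning an anisotropic target does not remove the separation. We then determine its size for wide isotropic representations. As process noise vanishes, the best of $K$ candidates in latent width $m$ has the regret of a single random action, up to $O(\sqrt{\log K/m})$. This rate is sharp.

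## 1 Introduction

A JEPA world model plans by comparing representations. In LeWorldModel (LeWM; Maes et al., 2026), an encoder $f$ embeds the current state and a goal $y$, and a predictor rolls out an action sequence $U$. The planner minimizes

$$J_z(U)=\|\hat z_H(U)-f(y)\|^2 .$$

Both networks are trained with a prediction loss and SIGReg (Balestriero & LeCun, 2025), which pulls the embedding distribution toward an isotropic Gaussian.

Kang et al. (2026, Theorem 1) showed that this training can mislead the planner. For each nonscalar state covariance $\Sigma$, they construct a system in which every optimal square linear encoder induces, at small noise, a metric close to a multiple of $\Sigma^{-1}$. Prediction error vanishes with the noise, but regret does not. They also show that the effect survives small nonlinear perturbations, and note that this does not cover nonlinear joint optimization.

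Their argument depends on linearity, because a Gaussian embedding law does not determine the metric of a nonlinear encoder. Practical encoders are also far wider than the state. Can nonlinearity or extra width reconcile the regularizer with the task cost?

We show that at any fixed width they cannot, and that large width makes the failure complete. Our contributions are the following.

- We prove a planning separation for nonlinear encoders, with an exact threshold on the regularizer value (Theorem 1). It holds for every state covariance and for learned anisotropic targets. It applies to all global optima over encoders of bounded distortion (Corollary 1).
- We show that a regularity condition is necessary for exact planners (Proposition 2), although sampling planners need none.
- We prove that a wide optimal model plans like a random action, with sharp error $\sqrt{\log K/m}$ (Theorem 2). Adaptive rank-based planners with a fixed budget also lose all benefit from the goal (Corollary 2).

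## 2 Related Work

**Latent world models.** The closest work is Kang et al. (2026), whose training model, statistic and learnable target we use. Sommer & Schilling (2026) show that prediction alone does not determine latent distances. Reference [A] constructs worlds in which every optimal code discards the controlled state. Our results apply even when the encoder is injective and prediction is accurate.

**Representation regularization.** Klindt et al. (2026) and Zhang et al. (2026) give conditions under which Gaussian-constrained training recovers a Gaussian state up to rotation. Klindt et al. deduce optimal planning when the state is isotropic and the width equals its dimension. That case lies exactly at the threshold of Theorem 1. We need no spectral condition on the dynamics, and we never identify the optimal encoder.

**Geometry for planning.** Saturation of latent distance has been measured by Singh (2026) and You et al. (2026). It has been attributed to whitened slow features [B] and to near-orthogonality on a Gaussian shell [C]. Jang & Ryoo (2026) and Ren et al. (2026) propose remedies. Saturation alone does not imply regret, since a saturating increasing function of distance still ranks perfectly. Theorem 2 concerns the ranking itself.

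Our rigidity lemma is a version of classical facts about screw functions (von Neumann & Schoenberg, 1941) and ordinal embedding (Kleindessner & von Luxburg, 2014; Arias-Castro, 2017). Our use of spherical harmonics to control averages over subspheres follows an idea of Klartag & Regev (2011).

## 3 Analysis: Nonlinear Encoders and Planning Cost

Fix a state dimension $D\ge2$, a latent width $m\ge D$ and a horizon $H\ge1$. Training transitions are

$$x'=F_\eta x+Ga+\xi,\qquad x\sim\pi=\mathcal N(0,\Sigma),\quad a\sim\mathcal N(0,\Gamma),\quad \xi\sim\mathcal N(0,\eta W),$$

with $x,a,\xi$ independent and $\Sigma,\Gamma,W\succ0$. We assume that $x'\sim\pi$, that $F_\eta$ tends to an invertible $F$ as $\eta\downarrow0$, and that $\mathcal C=[F^{H-1}G,\dots,G]$ has rank $D$. The family of Kang et al. has $F=\alpha I$ and $G=W=I$.

**Planners.** Plans lie in $\mathcal U=\{U=(a_0,\dots,a_{H-1}):\|a_t\|\le\bar u\}$, where $\bar u>0$. The start $x_0$ and goal $y$ are independent with law $\pi$. Write $\mu_\eta(U)$ for the terminal mean given $x_0$. The task cost is $J_*(U)=\mathbb E\|x_H-y\|^2$, and the regret of a plan is $J_*(U)-\min_{\mathcal U}J_*$. Any task metric $Q\succ0$ reduces to this one through $x\mapsto Q^{1/2}x$.

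An *exact planner* measurably selects a minimizer of $J_z$ on $\mathcal U$. The *$K$-sample planner* draws $K$ independent uniform candidates from $\mathcal U$ and keeps the one with least $J_z$, breaking ties by index. Its regret, averaged over candidates, is $\mathrm{Reg}_K(x_0,y)$. Ranking the same candidates by $J_*$ gives $\mathrm{Reg}^*_K\le\mathrm{Reg}_K$. A single random action has regret $\mathrm{Reg}_1$.

**Objective.** SIGReg uses a batch size $N>2$ and finitely many distinct knots $t_k>0$ with weights $w_k>0$. We assume there are at least two knots. For a random vector $Z$ with characteristic function $\varphi_Z$, the expected statistic is

$$\mathcal R(Z)=C_N+(N-1)\sum_kw_k\,\mathbb E_\omega|\varphi_Z(t_k\omega)-b_k|^2,\qquad b_k=\tfrac N{N-1}e^{-t_k^2/2}. \tag{1}$$

Here $\omega$ has the uniform law $\sigma$ on $S^{m-1}$, and $C_N$ does not depend on $Z$ or $m$. To obtain (1), expand $N|\hat\varphi-e^{-t^2/2}|^2$ for the empirical characteristic function $\hat\varphi$, using $N\,\mathbb E|\hat\varphi|^2=1+(N-1)|\varphi_Z|^2$.

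Put $r_N(s)=\mathcal R(\mathcal N(0,sI))$. Like Kang et al., we assume $r_N'(0)<0$. LeWM's statistic meets all these assumptions. Their Lemma 2 states that $C\mapsto\mathcal R(\mathcal N(0,C))$ is uniquely minimized over $C\succeq0$ at $qI$, where $q\in(0,1)$ and $r_N'(q)=0$.

A *model* consists of a Borel encoder $f:\mathbb R^D\to\mathbb R^m$, a Borel predictor $p$, and a diagonal target $\Lambda\succ0$ with $\operatorname{tr}\Lambda=m$ and $\operatorname{cond}\Lambda\le\kappa$. The bound $\kappa=1$ gives SIGReg, and $\kappa>1$ gives the learnable target of Kang et al. Rollouts are $\hat z_0=f(x_0)$ and $\hat z_{t+1}=p(\hat z_t,a_t)$. With $\mathcal E_h=\mathbb E\|\hat z_h-f(x_h)\|^2$ under the training actions, the objective is

$$\mathcal L=\tfrac12\mathcal E_1+\lambda\mathcal R_f,\qquad \mathcal R_f=\mathcal R\big(\Lambda^{-1/2}f(x)\big),\qquad\lambda>0 .$$

Appendices A and B prove the results of this section.

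### 3.1 The regularization cost of a task-aligned encoder

A *similarity* is a map $x\mapsto z_0+sOx$ with $s\ge0$ and $O^\top O=I_D$.

**Lemma 1 (Order-preserving encoders).** *Let $g:\mathbb R^D\to\mathbb R^m$ be continuous. If $\|g(v)-g(y)\|\le\|g(v')-g(y)\|$ whenever $\|v-y\|<\|v'-y\|$, then $g$ is a similarity.*

Let $R_{\rm sim}$ be the infimum of $\mathcal R_f$ over similarities and admissible targets. Let $R_{\min}$ be the infimum of $\mathcal R$ over all laws on $\mathbb R^m$.

**Lemma 2 (Cost of alignment).** *We have $R_{\min}<r_N(q)\le R_{\rm sim}$. The second inequality is strict unless $m=D$ and $\operatorname{cond}\Sigma\le\kappa$.*

Thus an aligned encoder never minimizes the regularizer. When $m=D$ and $\operatorname{cond}\Sigma\le\kappa$, the gap is due to finite-batch bias alone.

### 3.2 The value attained by joint prediction–SIGReg training

**Proposition 1 (Limiting training value).** *Let $Z\in\mathbb R^m$ be jointly distributed with $x\sim\pi$ in any way. There are smooth models with bi-Lipschitz encoders and $\Lambda=I$ such that $(x,f_\eta(x))\to(x,Z)$ in law and $\mathcal E_1,\mathcal E_H\to0$. Hence both $\inf\mathcal L$ and $\inf(\mathcal L+\mathcal E_H)$ tend to $\lambda R_{\min}$.*

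These infima need not be attained. We call a family of models *asymptotically optimal* if

$$\mathcal L-\inf\mathcal L\to0\quad\text{and}\quad\mathcal E_H\to0\qquad(\eta\downarrow0).$$

Such families exist, and they satisfy $\mathcal E_1\to0$ and $\mathcal R_f\to R_{\min}$. The rollout condition is automatic when $H=1$. For larger $H$, both conditions hold for any family that minimizes $\mathcal L+\mathcal E_H$ up to $o(1)$.

### 3.3 Finite-horizon planning separation

**Theorem 1 (Nonlinear planning separation).** *Fix $\delta>0$ and consider models with $\mathcal R_f\le R_{\rm sim}-\delta$.*

*(a) For every $K\ge2$ there are $\varepsilon,\Delta>0$ such that, for $\eta\le\varepsilon$, every such model with $\mathcal E_H\le\varepsilon$ satisfies*

$$\mathbb E\,[\mathrm{Reg}_K-\mathrm{Reg}_K^*]\ge\Delta .$$

*In particular, one positive constant bounds $\liminf_{\eta\downarrow0}\mathbb E[\mathrm{Reg}_K-\mathrm{Reg}_K^*]$ from below for all asymptotically optimal families.*

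*(b) Suppose $\operatorname{rank}G=D$, and fix a modulus of continuity. There are $\varepsilon,\Delta>0$ with the following property. If $\eta\le\varepsilon$, the encoder has this modulus, and $\sup_{x_0,U}\|\hat z_H(U)-f(\mu_\eta(U))\|\le\varepsilon$, then every exact planner has expected regret at least $\Delta$.*

The threshold $R_{\rm sim}$ cannot be raised, because a nonconstant similarity with its affine conditional-mean predictor ranks all plans correctly.

The proof shows that vanishing regret forces the encoders to converge to a similarity, up to translation. In (a) no compactness is assumed, so it has to be extracted from the rankings. Part (b) yields a statement about exact global optima of the one-step objective, at any horizon.

**Corollary 1 (Global optima).** *Suppose $\operatorname{rank}G=D$. There is $L_0$ such that the following holds for all $L\ge L_0$, $L'>L\|F\|$ and $\lambda>0$. Minimize $\mathcal L$ over admissible targets, over continuous predictors that are $L'$-Lipschitz in $z$, and over encoders satisfying, for some $s\ge0$,*

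$$s\|x-x'\|\le\|f(x)-f(x')\|\le Ls\|x-x'\|\qquad\text{for all }x,x'.$$

*For small $\eta$ the minimum is attained. Every minimizer has an injective encoder, an exact one-step conditional-mean predictor, and $\mathcal E_1,\mathcal E_H=O(\eta)$. Its exact planners have expected regret at least some $\Delta>0$ independent of $\eta$. If $m=D$ and $\operatorname{cond}\Sigma>\kappa$, one may take $L_0=\sqrt{\operatorname{cond}\Sigma}$.*

The modulus in Theorem 1(b) cannot be removed.

**Proposition 2 (Necessity of regularity).** *If $m\ge D+2$, there is an asymptotically optimal family of continuous models with injective encoders and $\hat z_H(U)=f(\mu_\eta(U))$ whose exact planners have expected regret tending to zero.*

These encoders store the task geometry in thin spikes that carry almost no training mass. An exact planner finds the spikes, while a sampling planner misses them.

## 4 Analysis: Wide Representations and Random Planning

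We now take $\kappa=1$ and determine the size of the regret at large width. Appendix C contains the proofs.

### 4.1 Nearest candidates on a sphere

An auxiliary first-variation argument supplies the embedding law.

**Lemma 3 (Limiting embedding law).** *There is $m_0\ge3$, depending only on the statistic, such that for $m\ge m_0$ every sequence of laws with $\mathcal R\to R_{\min}$ converges weakly to the uniform law on a centered sphere of some radius $R_m>0$.*

The main estimate says that choosing the candidate nearest to a uniform point barely biases any label attached to the candidates.

**Lemma 4 (Selection bias).** *Let $m\ge3$ and $K\ge2$. Let $(X_i,\zeta_i)_{i\le K}$ be i.i.d., where $X_i$ is a centered vector with $\|X_i\|\le B$ and $\zeta_i\in S^{m-1}$ has density $\rho\in L^2(\sigma)$. Let $T(z)$ be the expected label $X_i$ of the point $\zeta_i$ nearest to $z$. Then*

$$\|T\|_{L^2(\sigma)}\le6B\,\|\rho\|_{L^2(\sigma)}\sqrt{\log(eK)/m}.$$

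### 4.2 Effect on planning regret

Put $c=F^Hx_0$ and $V=\mathcal CU$ with $U$ uniform on $\mathcal U$, and let $r=\max_{\mathcal U}\|\mathcal CU\|$. Let $\chi(x_0)$ be the $L^2(\pi)$ norm of the density of $c+V$ with respect to $\pi$, given $x_0$. The coverage constant $\chi=(\mathbb E\,\chi(x_0)^2)^{1/2}$ is finite (Appendix C.3) and depends only on the control problem.

**Theorem 2 (Wide optimal models plan at random).** *Let $m\ge\max(m_0,D)$ and $K\ge2$. Every asymptotically optimal family satisfies*

$$\limsup_{\eta\downarrow0}\ \mathbb E\,|\mathrm{Reg}_K-\mathrm{Reg}_1|\ \le\ 6\chi r\big(r+2\sqrt{2\operatorname{tr}\Sigma}\big)\sqrt{\frac{\log(eK)}m}. \tag{2}$$

*Conversely, there are smooth asymptotically optimal families, one for each width, such that for every $K\ge2$,*

$$\liminf_{m\to\infty}\sqrt m\ \liminf_{\eta\downarrow0}\ \mathbb E\,|\mathrm{Reg}_K-\mathrm{Reg}_1|\ \ge\ 2e_K\,\mathbb E\|V\|^2, \tag{3}$$

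*where $e_K\asymp\sqrt{\log K}$ is the expected maximum of $K$ independent standard Gaussians.*

The absolute value is inside the expectation, so (2) describes most individual start–goal pairs, including reachable goals. Ranking by task cost drives regret to zero as $K$ grows. Ranking by latent cost needs $K\ge e^{\Omega(m)}$ even to halve the regret of a random action.

The failure extends to adaptive search. A *rank-based planner* draws $K$ candidates in turn, each from a density on $\mathcal U$. The density may depend on $x_0$, the earlier candidates, and the order of their latent costs. The returned plan is a function of $x_0$, all candidates and their order. The cross-entropy method with nondegenerate proposals truncated to $\mathcal U$ is an example. The *blind version* of such a planner replaces the latent costs by independent uniform numbers, so it never sees the goal.

**Corollary 2 (Adaptive planners).** *Fix a rank-based planner and an asymptotically optimal family for each width. Its expected regret and that of its blind version satisfy*

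$$\lim_{m\to\infty}\ \limsup_{\eta\downarrow0}\ \big|\mathbb E\,\mathrm{Reg}-\mathbb E\,\mathrm{Reg}^{\rm blind}\big|=0 .$$

### 4.3 Scope of the analysis

Kang et al. compute the regret at a fixed start and goal. We average over both, since a measurable encoder can be changed at one goal without affecting training. The constants in Theorem 1 come from compactness and are not explicit.

Theorem 2 treats only the isotropic target. It lets the noise vanish at fixed width and gives no rate in $\eta$. It describes the optimum of the objective, whereas trained networks can remain far from isotropic (Das & Chaudhari, 2026). We report no experiments.

## 5 Conclusion

The conflict between SIGReg and Euclidean planning does not depend on linear encoders. Any accurate model that beats the best similarity on the regularizer must misrank feasible plans. At large width and vanishing noise, an optimal model gives a sampling planner almost no advantage over a random action unless the budget is exponential.

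## References

- E. Arias-Castro. Some theory for ordinal embedding. *Bernoulli*, 2017.
- R. Balestriero and Y. LeCun. LeJEPA. Preprint, 2025.
- R. Das and P. Chaudhari. LeJEPA features are not isotropic, and should not be. arXiv:2611.31216, 2026.
- Y. S. Jang and M. S. Ryoo. Latent projection for latent planning. arXiv:2610.26979, 2026.
- M. Kang, Y. Oh, S. Kim and J. Lee. Anisotropic representations improve planning in JEPA world models. arXiv:2609.37441, 2026.
- B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
- M. Kleindessner and U. von Luxburg. Uniqueness of ordinal embedding. *COLT*, 2014.
- D. Klindt, Y. LeCun and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.
- L. Maes et al. LeWorldModel. Preprint, 2026.
- M. Ren et al. The content–geometry tradeoff in world models. arXiv:2611.35007, 2026.
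- J. Singh. The objective is the bottleneck. arXiv:2608.12959, 2026.
- A. Sommer and J. Schilling. Reinforced planning with latent world models. arXiv:2608.18669, 2026.
- J. von Neumann and I. J. Schoenberg. Fourier integrals and metric geometry. *Trans. AMS*, 1941.
- G. N. Watson. *A Treatise on the Theory of Bessel Functions*, 2nd ed., 1944.
- Z. You et al. Latent world models should plan with distances along the latent manifold. arXiv:2610.25013, 2026.
- X. Zhang et al. On the identifiability of controlled world models. arXiv:2607.22430, 2026.
- [A] Why JEPA and LeJEPA can fail at every global optimum. arXiv:2612.26987, 2026.
- [B] Planning from imitation: slow features and on-policy data for JEPA world models. arXiv:2612.22322, 2026.
- [C] LeShell: planning on the Gaussian shell of LeWorldModel. arXiv:2612.27309, 2026.

## Appendix A. Technical Preliminaries

### A.1 Terminal laws and the statistic

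We use four elementary facts.

**(F1) Terminal laws.** The set $\mathcal B=\mathcal C\mathcal U$ is a symmetric convex body. The density of $V$ is bounded, and positive on the interior of $\mathcal B$. The density of $c$ is positive everywhere.

For fixed $x_0$ and uniform $U$, the law of $x_H$ tends to that of $c+V$ in total variation. Indeed, the control matrix at noise $\eta$ is $\mathcal C_\eta=\mathcal CT_\eta$ with $T_\eta=I+\mathcal C^+(\mathcal C_\eta-\mathcal C)\to I$. The law of $T_\eta U$ converges in total variation, and translation is continuous in $L^1$.

**(F2) Errors and regrets.** The uniform law on $\mathcal U$ has bounded density with respect to the training actions. So $\mathcal E_H\to0$ implies $\hat z_H-f(x_H)\to0$ in $L^2$ under uniform actions. All regrets are $O(1+\|x_0\|+\|y\|)$. Replacing $\mu_\eta(U)$ by $c+\mathcal CU$ changes them by $o(1)(1+\|x_0\|+\|y\|)$.

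**(F3) Mass bound.** Put $\Omega_m(s)=\mathbb E\cos(s\omega_1)$, which tends to $0$ as $s\to\infty$. Dropping the term $|\varphi_Z|^2$ in (1) gives

$$\mathcal R(Z)\ge r_N(\infty)-2(N-1)\sum_kw_kb_k\,\mathbb E\,\Omega_m(t_k\|Z\|).$$

Hence for each $\delta>0$ there are $M,\theta>0$ such that $\mathcal R_f\le r_N(\infty)-\delta$ implies $\pi(\|f\|\le M)\ge\theta$. By (1), $r_N(q)\le r_N(1)<r_N(\infty)$. Sending the scale of a similarity to infinity gives $R_{\rm sim}\le r_N(\infty)$.

**(F4) Translations.** The functional $\mathcal R$ is weakly continuous. If translates of $Z_n$ converge in law to a centered Gaussian $Z$, then $\liminf\mathcal R(Z_n)\ge\mathcal R(Z)$. This holds because $|\varphi_{Z_n}|\to\varphi_Z$ and $|\varphi-b_k|\ge\big||\varphi|-b_k\big|$.

### A.2 Proof of Lemma 1

Since $D\ge2$, two kinds of path exist.

- **Spirals.** If $0<\|v-y\|<\|v'-y\|$, a smooth path joins $v$ to $v'$ along which the distance to $y$ has positive derivative.
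- **Increasing polygons.** If $0<\|x-y\|<\|x'-y'\|$, there is a polygonal path $x,y,\dots,x',y'$ with strictly increasing edge lengths. To build it, join $y$ to $x'$ by sufficiently many edges of distinct, nearly equal, intermediate lengths.

Applying the hypothesis along an increasing polygon gives $\|g(x)-g(y)\|\le\|g(x')-g(y')\|$ whenever $\|x-y\|<\|x'-y'\|$. By continuity, $\|g(x)-g(y)\|$ depends only on $\|x-y\|$.

For a Euclidean motion $\gamma$, the map $g(x)\mapsto g(\gamma x)$ is therefore a well-defined isometry. It extends uniquely to an affine isometry $\tau(\gamma)$ of the affine hull of $g(\mathbb R^D)$, and $\tau$ is a continuous homomorphism.

On translations $h\in\mathbb R^D$, the linear part of $\tau$ is a continuous orthogonal representation. Over $\mathbb C$ it splits into finitely many characters $e^{i\nu\cdot h}$. Conjugation by rotations shows that this finite set of frequencies is rotation invariant. As $D\ge2$, every frequency is zero.

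Thus $g(x+h)-g(x)$ does not depend on $x$, and $g$ is affine. Its linear part stretches all unit vectors equally, so $g$ is a similarity. ∎

### A.3 Proof of Lemma 2

For a similarity, $\Lambda^{-1/2}f(x)$ is Gaussian with covariance $C=s^2\Lambda^{-1/2}O\Sigma O^\top\Lambda^{-1/2}$. By (F4) and the lemma of Kang et al., $R_{\rm sim}\ge r_N(q)$. If equality holds, (F3) bounds $s$ along a minimizing sequence, and a limit point has $C=qI$. This forces $m=D$ and $\Lambda\propto O\Sigma O^\top$, hence $\operatorname{cond}\Sigma\le\kappa$.

For the first inequality, put

$$a_k=\frac{t_k^2}2,\qquad d_k=e^{-qa_k}-b_k,\qquad a_*=\frac{\log(N/(N-1))}{1-q}. \tag{4}$$

Then $d_k$ has the sign of $a_k-a_*$. With two distinct knots, some $d_k$ is nonzero.

The function $\Psi(z)=\sum_kw_kd_k\Omega_m(t_k\|z\|)$ is the Fourier transform of a nonzero measure and vanishes at infinity. So it is not constant, and some $z$ has $\Psi(z)<\mathbb E\Psi(Z)$ for $Z\sim\mathcal N(0,qI)$. Mixing a point mass at $z$ into the law of $Z$ changes (1) at rate $2(N-1)(\Psi(z)-\mathbb E\Psi(Z))<0$. ∎

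### A.4 Proof of Proposition 1

For $\delta>0$, choose finitely many disjoint closed boxes $B_i$ of diameter at most $\delta$ and total mass at least $1-\delta$, together with distinct points $z_i\in\mathbb R^m$. Choose them so that the pair $(x,z_i)$, for $x\in B_i$, tends in law to $(x,Z)$ as $\delta\to0$. To do so, cut space into small cubes, cut each cube into slabs whose masses approximate the conditional law of $Z$, and shrink the slabs slightly.

View $\mathbb R^D$ as a subspace of $\mathbb R^m$, with projection $\mathrm{pr}$. A compactly supported diffeomorphism $\Phi$ of $\mathbb R^m$ sends each $B_i$ within $\delta$ of $z_i$: first contract each box toward its center, then move the centers, which is possible as $m\ge2$. Set

$$f=\Phi|_{\mathbb R^D},\qquad p(z,a)=f\big(F_\eta\,\mathrm{pr}\,\Phi^{-1}(z)+Ga\big). \tag{5}$$

Then $\hat z_h$ is $f$ of the conditional mean of $x_h$. So $\mathcal E_h=O(\eta)$ for fixed $\delta$, and it suffices to let $\delta\to0$ slowly with $\eta$.

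The statement about infima follows from weak continuity of $\mathcal R$, by choosing $\mathcal R(Z)$ close to $R_{\min}$. ∎

## Appendix B. Finite-Horizon Separation for Nonlinear Encoders

### B.1 Proof of Theorem 1(a)

Suppose the claim fails. Then there are $\eta_n\to0$ and models with $\mathcal R_{f_n}\le R_{\rm sim}-\delta$, $\mathcal E_H\to0$ and $\mathbb E[\mathrm{Reg}_K-\mathrm{Reg}^*_K]\to0$. Write $d_n(x,y)=\|f_n(x)-f_n(y)\|$. We pass to subsequences freely.

*1. Pairs of candidates are ranked correctly.* The limiting costs $\ell_i=\|c+V_i-y\|^2$ are almost surely distinct and do not depend on $n$. By (F2), the planner therefore picks their minimizer with probability tending to one.

Let $E_n=\{\ell_1<\ell_2,\ J_z(U_1)>J_z(U_2)\}$. Given $(x_0,y,U_1)$, let $\vartheta$ be the probability that a fresh candidate costs more than $\ell_1$. It is almost surely positive and independent of $n$. On $E_n$, the planner errs whenever the remaining candidates all cost more than $\ell_1$. Thus $\mathbb E[\vartheta^{K-2}1_{E_n}]\to0$, and so $\mathbb P(E_n)\to0$.

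*2. Nearby states are ranked correctly.* Let $v,v'$ be the terminal states under $U_1,U_2$, with independent noise. By (F2) and Step 1,

$$1\{\|v-y\|<\|v'-y\|\}\,\big(d_n(v,y)-d_n(v',y)\big)_+\to0$$

in probability. By (F1), the law of $(v,v',y)$ converges in total variation to that of $(c+V_1,c+V_2,y)$. The limit has positive density on $\{\|v-v'\|<r_0\}$ for some $r_0>0$. Along a subsequence, therefore,

$$\limsup_n\,[d_n(v,y)-d_n(v',y)]\le0 \tag{6}$$

for almost every triple with $\|v-y\|<\|v'-y\|$ and $\|v-v'\|<r_0$.

*3. Chaining.* By Fubini's theorem, for almost every choice of endpoints, almost every finite chain of intermediate points avoids the exceptional triples of (6). Fine subdivisions of a spiral give a nonempty open set of admissible chains. Summing (6) along one of them removes the restriction $\|v-v'\|<r_0$. The same argument with increasing polygons gives

$$\limsup_n\,[d_n(x,y)-d_n(x',y')]\le0 \tag{7}$$

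for almost every quadruple with $\|x-y\|<\|x'-y'\|$.

*4. Distances converge.* Assume the law of $d_n$ under $\pi\otimes\pi$ converges weakly on $[0,\infty]$ to a law $\nu$. For a typical pair $(x,y)$, let $u$ be the probability that an independent pair is closer together.

Suppose $d_n(x,y)\to t$ along a subsequence. Then (7) and Fatou's lemma give $\nu[0,t]\ge u$ and $\nu[t,\infty]\ge1-u$. So $t$ is a $u$-quantile of $\nu$, which is unique for all but countably many $u$. Hence

$$d_n(x,y)\to\psi(\|x-y\|)\quad\text{almost everywhere},$$

for some nondecreasing $\psi:(0,\infty)\to[0,\infty]$.

By (F3), $\nu[0,2M]\ge\theta^2$, so $\psi$ is finite near zero. The triangle inequality along typical chains of short steps makes it finite everywhere.

*5. Encoders converge.* Fix a typical i.i.d. sequence $X_1,X_2,\dots$ from $\pi$. It is dense. The limit in Step 4 holds for all pairs $(X_i,X_j)$ with $i\ne j$, and for all $(x,X_j)$ when $x$ is outside a null set.

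Put $g_n=f_n-f_n(X_1)$. A diagonal argument gives limits $g(X_j)$ with $\|g(X_i)-g(X_j)\|=\psi(\|X_i-X_j\|)$. The infinitely many $X_j$ in the unit ball have bounded images in $\mathbb R^m$, which cannot be uniformly separated. Thus $\psi(0+)=0$, and $g$ extends to a uniformly continuous map on $\mathbb R^D$.

Taking $X_j$ close to $x$ shows that $g_n(x)\to g(x)$ almost everywhere. Since $\psi$ is monotone, density and continuity show that $g$ satisfies the hypothesis of Lemma 1. So $g$ is a similarity.

*6. Contradiction.* The targets $\Lambda_n$ lie in a compact set, so we may assume they converge. Then (F4) gives $\liminf\mathcal R_{f_n}\ge R_{\rm sim}$, a contradiction.

For asymptotically optimal families, apply the result with $\delta=(R_{\rm sim}-R_{\min})/2$, which is positive by Lemma 2. ∎

### B.2 Proof of Theorem 1(b)

Take again a sequence of counterexamples with noise, rollout error and expected regret tending to zero. By Arzelà–Ascoli, we may assume that $f_n-f_n(0)\to g$ locally uniformly. We may also assume that regret tends to zero for almost every $(x_0,y)$.

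The planned terminal mean then converges to the Euclidean projection $\Pi_c(y)$ of $y$ onto $c+\mathcal B$. Passing to the limit in the planner's minimizing inequality gives

$$\|g(\Pi_c(y))-g(y)\|\le\|g(v')-g(y)\|\qquad\text{for all }v'\in c+\mathcal B. \tag{8}$$

This holds for almost every $(c,y)$, and hence for all $(c,y)$ by continuity.

Given $v\ne y$, choose $b\in\mathcal B$ maximizing $(y-v)\cdot b$, and put $c=v-b$. Then $\Pi_c(y)=v$. Since $\operatorname{rank}G=D$, the solid ellipsoid $G\{\|a\|\le\bar u\}$ is a Minkowski summand of $\mathcal B$. So $c+\mathcal B$ contains an ellipsoid that has $v$ on its boundary, with outer normal $y-v$.

A spiral moving away from $y$ through $v$ therefore stays in $c+\mathcal B$ for a short time. By (8), the continuous function $\|g(\cdot)-g(y)\|$ does not fall below its current value immediately after any point of the spiral. It is thus nondecreasing along every spiral. Lemma 1 makes $g$ a similarity, and Step 6 above gives a contradiction. ∎

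### B.3 Proof of Corollary 1

By Lemma 2 and Proposition 1, some bi-Lipschitz encoder has $\mathcal R_f\le R_{\rm sim}-2\delta$ with $\delta>0$. Let $L_0$ be its distortion. If $m=D$ and $\operatorname{cond}\Sigma>\kappa$, the encoder $\sqrt q\,\Sigma^{-1/2}x$ with $\Lambda=I$ qualifies.

For an admissible $f$ with $s>0$, define $p(f(x),a)=\mathbb Ef(F_\eta x+Ga+\xi)$. For small $\eta$ and a large constant $A$, its increments are at most

$$L\|F_\eta\|\,\|\Delta z\|+Ls\|G\|\,\|\Delta a\|\le L'\big(\|\Delta z\|^2+A\|\Delta a\|^2\big)^{1/2}.$$

Kirszbraun's theorem extends $p$ to an admissible predictor. For $s=0$ a constant predictor is exact. So the objective reduces to

$$\tfrac12\,\mathbb E\operatorname{tr}\operatorname{Cov}\big(f(x')\mid x,a\big)+\lambda\mathcal R_f .$$

By continuity and full support, every optimal predictor equals the conditional mean at all points $(f(x),a)$.

Comparison with the fixed encoder confines the minimization to $\mathcal R_f\le R_{\rm sim}-\delta$ for small $\eta$. This excludes $s=0$, since constants are similarities.

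By (F3), the set $\{\|f\|\le M\}$ contains two points of a fixed ball that are at least a fixed distance apart. This bounds $s$ and $\|f(0)\|$ uniformly. The encoders thus have a common Lipschitz constant, and Arzelà–Ascoli with dominated convergence gives a minimizer.

Finally, let $\epsilon_t$ be the distance from $\hat z_t$ to $f$ of the conditional mean of $x_t$. Then $\epsilon_0=0$ and $\epsilon_{t+1}\le L'\epsilon_t+Ls\sqrt{\eta\operatorname{tr}W}$. Hence $\epsilon_H=O(\sqrt\eta)$ uniformly, $\mathcal E_1,\mathcal E_H=O(\eta)$, and Theorem 1(b) applies. ∎

### B.4 Proof of Proposition 2

Take boxes $B_i$ and points $z_i$ as in A.4, for a law with $\mathcal R$ close to $R_{\min}$. Let $\mathcal K$ be a centered ball of radius at least $1/\delta$ containing the boxes.

The complement of the boxes is open and $\delta$-dense. So there are disjoint finite sets $S_i\subset\mathcal K$, each $O(\delta)$-dense in $\mathcal K$, that avoid all boxes. Choose Lipschitz cutoffs $0\le\phi_i\le1$ with disjoint compact supports and $\phi_i=1$ on $B_i\cup S_i$. Choose distinct unit vectors $u_i\in\mathbb R^{m-D}$. For small $\epsilon>0$, put

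$$h(x)=\sum_i\phi_i(x)\big(1-\epsilon\operatorname{dist}(x,B_i)\big)_+u_i,\qquad f(x)=\Phi\big(\epsilon^2x,\,h(x)\big).$$

Here $\Phi$ is a compactly supported diffeomorphism, independent of $\epsilon$, that is a translation near each $(0,u_i)$ and sends that point to $z_i$.

The encoder is Lipschitz and has the Lipschitz left inverse $\epsilon^{-2}\,\mathrm{pr}\,\Phi^{-1}$. Using this inverse in (5) gives $\hat z_H=f(\mu_\eta)$. On $B_i$, the encoder tends to $z_i$ as $\epsilon\to0$.

Suppose $y\in B_i$ and the set $\mathcal Y$ of reachable means lies in $\mathcal K$. This set is convex, has bounded diameter, and contains a ball of fixed radius. So $S_i\cap\mathcal Y$ is $O(\delta)$-dense in it. For small $\epsilon$, each $v\in S_i$ satisfies

$$\|f(v)-f(y)\|\le\epsilon\operatorname{dist}(v,B_i)+\epsilon^2\operatorname{diam}\mathcal K .$$

The planner's choice $\hat v$ thus has latent distance $O(\epsilon)$. This places $(\epsilon^2\hat v,h(\hat v))$ where $\Phi$ is a translation, with $h(\hat v)$ on the ray through $u_i$. Consequently $\|f(\hat v)-f(y)\|\ge\epsilon\operatorname{dist}(\hat v,B_i)$.

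With $\epsilon\operatorname{diam}\mathcal K\le\delta$, the two bounds give $\|\hat v-y\|\le\operatorname{dist}(y,\mathcal Y)+O(\delta)$. Let $\delta\to0$, and the chosen law approach optimality, slowly with $\eta$. The family is asymptotically optimal. Its regret tends to zero in probability, and hence in expectation by (F2). ∎

## Appendix C. Planning with Wide Representations

### C.1 Proof of Lemma 3

Give vectors indexed by knots the inner product with weights $w_k$. For $s\in[0,\infty]$, let $\gamma_m(s)=(\Omega_m(t_k\sqrt{ms}))_k$, with $\gamma_m(\infty)=0$. By (1),

$$\frac{\mathcal R(Z)-C_N}{N-1}=\big\|\mathbb E\gamma_m(\|Z\|^2/m)-b\big\|^2+\sum_kw_k\operatorname{Var}_\omega\varphi_Z(t_k\omega).$$

Let $P_m$ be the projection of $b$ onto the convex hull of the curve $\gamma_m$. Rotation-invariant laws make the variances zero and realize a dense subset of this hull. Along any minimizing sequence, therefore, the variances vanish and $\mathbb E\gamma_m\to P_m$.

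The function $\Psi_m(s)=\langle P_m-b,\gamma_m(s)\rangle$ is at least $\langle P_m-b,P_m\rangle$ everywhere, and its expectation tends to this value. So $\|Z\|^2/m$ concentrates on the minimizers of $\Psi_m$.

*One radius.* The density of $\sqrt m\,\omega_1$ tends to the Gaussian density in $L^1$, with bounded moments. Hence $\gamma_m(s)\to\gamma(s)=(e^{-sa_k})_k$ uniformly on $[0,\infty]$, and in $C^2$ near $q$.

In the notation of (4), put $\Psi_\infty(s)=\sum_kw_kd_ke^{-sa_k}$. The equation $r_N'(q)=0$ says that $\Psi_\infty'(q)=0$. Moreover,

$$\big(e^{a_*s}\Psi_\infty'(s)\big)'=\sum_kw_ka_kd_k(a_k-a_*)e^{-s(a_k-a_*)}>0 .$$

So $q$ is the unique minimizer of $\Psi_\infty$ on $[0,\infty]$, and $\Psi_\infty''(q)>0$.

This minimality is the condition for $\gamma(q)$ to be the projection of $b$ onto the convex hull of $\gamma$. Hence $P_m\to\gamma(q)$, and $\Psi_m\to\Psi_\infty$ uniformly and in $C^2$ near $q$. For large $m$, the function $\Psi_m$ thus has a unique minimizer $s_m$, and $s_m\to q$.

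*Uniformity.* A minimizing sequence is now tight. Every limit $Z$ lies on the sphere of radius $R_m=\sqrt{ms_m}$, and $\varphi_Z(t_1\omega)$ is constant in $\omega$.

Integrate this constant against a spherical harmonic $Y$ of degree $\ell\ge1$. The Funk–Hecke formula gives

$$J_{\ell+m/2-1}(t_1R_m)\;\mathbb E\,Y(Z/R_m)=0 .$$

The Bessel function $J_\nu$ has no zero in $(0,\nu]$ (Watson, 1944, §15.3), and $t_1R_m<m/2$ for large $m$. So every nonconstant harmonic has mean zero, and $Z$ is uniform. ∎

### C.2 Proof of Lemma 4

*Latitude averages.* For $u\in(0,1)$, define $t(u)$ by $\sigma\{\omega_1>t(u)\}=u$. Let $A_ug(z)$ be the average of $g$ over $\{\omega:\omega\cdot z=t(u)\}$.

By the Funk–Hecke and Laplace formulas, $A_u$ multiplies harmonics of degree $\ell$ by $\mathbb E(t+i\sqrt{1-t^2}\,\omega_1')^\ell$, where $t=t(u)$ and $\omega'$ is uniform on $S^{m-2}$. The base has modulus at most one and mean square modulus at most $t^2+1/(m-1)$. Hence, also for vector-valued $g$,

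$$\Big\|A_ug-\int g\,d\sigma\Big\|_2\le\theta(u)\,\|g\|_2,\qquad\theta(u)^2=t(u)^2+\frac1{m-1}. \tag{9}$$

*Linearizing the selection.* Put $\beta(\omega)=\rho(\omega)\,\mathbb E[X\mid\zeta=\omega]$. Then $\int\beta\,d\sigma=0$ and $\|\beta\|\le B\rho$ pointwise.

Fix $z$, and write $\rho_u=A_u\rho(z)$, $\beta_u=A_u\beta(z)$, $S(u)=\int_0^u\rho_s\,ds$ and $k=K-1$. The latitude $u$ of a candidate has density $\rho_u$, and the smallest $u$ wins. So

$$T(z)=K\int_0^1\beta_u\,(1-S(u))^k\,du .$$

Define

$$\Theta(u)=\int_u^1k\|\beta_s\|\,e^{-k(S(s)-S(u))}\,ds .$$

Then $\|T(z)\|\le(K/k)\Theta(0)$. Since $\|\beta_s\|\le B\rho_s$, we have $0\le\Theta\le B$. Differentiation gives

$$-\big(e^{-ku}\Theta\big)'=ke^{-ku}\big(\|\beta_u\|+(1-\rho_u)\Theta\big).$$

Integrating over $[0,1]$ yields

$$\|T(z)\|\le\int_0^1Ke^{-ku}\big(\|\beta_u\|+B|1-\rho_u|\big)\,du .$$

The weight no longer depends on $z$. Minkowski's inequality and (9) now give

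$$\|T\|_2\le2B\|\rho\|_2\int_0^1Ke^{-ku}\theta(u)\,du .$$

*The last integral.* The weight $Ke^{-ku}$ has total mass between $1$ and $3/2$. After normalization, it is a probability density on $[0,1]$ bounded by $K$.

The even moments of $\sqrt m\,\omega_1$ are at most the Gaussian ones, so $\int_0^1e^{mt(u)^2/4}du\le\sqrt2$. By Jensen's inequality, the mean of $t(u)^2$ under the normalized weight is at most $4\log(\sqrt2K)/m$. As $m\ge3$, the mean of $\theta^2$ is at most $4\log(eK)/m$. The integral is therefore at most $3\sqrt{\log(eK)/m}$. ∎

### C.3 Proof of the upper bound (2)

*Coverage.* Since $V$ has a bounded density with bounded support, there is a constant $C$ with

$$\chi(x_0)^2\le C\exp\big((\|\Sigma^{-1/2}c\|+C)^2/2\big).$$

Stationarity and controllability give $\operatorname{Cov}(c)=\Sigma-\mathcal C(I_H\otimes\Gamma)\mathcal C^\top\prec\Sigma$. Thus $\chi<\infty$, and also $\mathbb E\|c-y\|^2\le2\operatorname{tr}\Sigma$.

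*Passing to the limit.* Take a sequence $\eta_n\to0$ attaining the limsup. By (F2), along a subsequence the rollout error conditional on $x_0$ vanishes for almost every $x_0$. By the reverse Fatou lemma, we may fix such an $x_0$ and pass to further subsequences.

Lemma 3, (F1) and Cauchy–Schwarz show that every bounded continuous $g\ge0$ on $\mathbb R^m$ satisfies

$$\limsup_n\ \mathbb E\,g\big(f_n(x_H)/R_m\big)\le\chi(x_0)\,\|g\|_{L^2(\sigma)} .$$

We may therefore assume that $(U,\hat z_H/R_m)\to(U,\zeta)$ in law, where $\zeta$ has a density $\rho$ on $S^{m-1}$ with $\|\rho\|_2\le\chi(x_0)$. Likewise, $(y,f_n(y)/R_m)\to(y,z)$ with $z\sim\sigma$.

The candidates and the goal are independent. For each $z$, ties between limiting candidates have probability zero, so the selection rule is almost surely continuous. The extended continuous mapping theorem gives

$$\mathrm{Reg}_K-\mathrm{Reg}_1\ \to\ T_0(z)+2(c-y)\cdot T_1(z) \tag{10}$$

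in law. Absolute means converge too, by (F2). Here $T_0$ and $T_1$ are the functions of Lemma 4 for the centered labels $\|V\|^2-\mathbb E\|V\|^2$ and $V$, which are bounded by $r^2$ and $r$.

By Lemma 4 and Cauchy–Schwarz, the absolute mean of the limit is at most

$$6\chi(x_0)\Big(r^2+2r\big(\mathbb E_y\|c-y\|^2\big)^{1/2}\Big)\sqrt{\log(eK)/m}.$$

Cauchy–Schwarz in $x_0$ proves (2). ∎

### C.4 Proof of the lower bound (3)

Let $n=m-D$ and $\tilde x=\Sigma^{-1/2}x$. Apply Proposition 1 to

$$Z=R_m\frac{(\tilde x,g)}{\|(\tilde x,g)\|},\qquad g\sim\mathcal N(0,I_n)\text{ independent of }x .$$

By Lemma 3, the resulting family is asymptotically optimal.

The convergence of $(x,f_\eta(x))$ persists when $\pi$ is replaced by any absolutely continuous law, as one sees by approximating its density in $L^1(\pi)$ by bounded continuous functions. By (F1), the limiting embeddings in (10) are thus the normalizations of $(\tilde v_i,g_i)$ and $(\tilde y,g_0)$. Here $v_i=c+V_i$, and the $g_i$ are independent copies of $g$.

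Fix $K$, $x_0$ and $y$. The limiting planner maximizes

$$(\tau_i+\delta_i)\Big(1+\frac{\|\tilde v_i\|^2}{\|g_i\|^2}\Big)^{-1/2},\qquad\tau_i=\frac{\sqrt n\,g_i\cdot g_0}{\|g_i\|\|g_0\|},\qquad\delta_i=\frac{\sqrt n\,\tilde v_i\cdot\tilde y}{\|g_i\|\|g_0\|}.$$

The $\tau_i$ are i.i.d. and independent of the norms, with density $p_n(\tau)\propto(1-\tau^2/n)_+^{(n-3)/2}$. In $L^1$, the functions $p_n$ and $p_n'$ converge to their Gaussian counterparts, while $p_n''$ and $\tau p_n'$ stay bounded.

Outside an event of probability $o(1/m)$, all ratios $\|g_i\|^2/n$ equal $1+O(n^{-1/4})$. Condition on such norms and on the candidates. Then $\delta_i=(\tilde v_i\cdot\tilde y+o(1))/\sqrt m$, and the $i$-th score has density $p_n-\delta_ip_n'+O(1/m)$ in $L^1$.

For independent standard Gaussians $\xi_j$, the mean of $\xi_j1\{\xi_i\text{ is largest}\}$ is $e_K/K$ if $j=i$, and $-e_K/(K(K-1))$ otherwise. Expanding the product of the score densities gives

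$$\mathbb P(i\text{ wins})=\frac1K+\frac{e_K}{K-1}(\delta_i-\bar\delta)+o(m^{-1/2}),$$

uniformly over the candidates, where $\bar\delta$ is the average of the $\delta_i$.

Now average over the candidates and norms. The mean of the limit (10) given $(x_0,y)$, multiplied by $\sqrt m$, tends to

$$e_K\operatorname{Cov}\big(\|c+V-y\|^2,\ V^\top\Sigma^{-1}y\big)=2e_K\,(c-y)^\top\operatorname{Cov}(V)\,\Sigma^{-1}y .$$

The equality uses the symmetry of $V$. The expectation of the right side over $(x_0,y)$ is $-2e_K\mathbb E\|V\|^2$. Jensen's inequality and Fatou's lemma give (3). ∎

### C.5 Proof of Corollary 2

Change measure to independent uniform candidates. By (F2), the expected regret equals

$$\sum_\tau\mathbb E\big[h_\tau(x_0,y,U_1,\dots,U_K)\,1\{\text{the latent order is }\tau\}\big]+o(1)$$

as $\eta\downarrow0$, where $\tau$ ranges over permutations. The function $h_\tau$ is the likelihood ratio of the proposals times the limiting regret of the output. It is integrable and does not depend on $m$ or $\eta$. The blind version has the same formula with each indicator replaced by $1/K!$.

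By density in $L^1$, it suffices to compare the two formulas on products $h_0(x_0,y)\prod_ih_i(U_i)$ of continuous functions bounded by one.

Fix $x_0$ and pass to the limit as in C.3. Put $\beta_i=\rho\,\mathbb E[h_i(U)\mid\zeta]$. Given $z$, the expectation over candidates becomes

$$\int_{u_{\tau(1)}<\dots<u_{\tau(K)}}\ \prod_iA_{u_i}\beta_i(z)\,du .$$

Each factor has $L^1(du_i)$ norm at most one. Replacing the factors one at a time by $\mathbb Eh_i$ shows that the integral differs from $\prod_i\mathbb Eh_i/K!$ by at most

$$\sum_i\int_0^1\big|A_u\beta_i(z)-\mathbb Eh_i\big|\,du .$$

By (9) and $\int_0^1t(u)^2du=1/m$, this bound has $L^2(\sigma)$ norm at most $K\chi(x_0)\sqrt{3/m}$. Integrating over $x_0$ and letting $m\to\infty$ completes the proof. ∎
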